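# A Sharp Inequivalence Theorem for Mixed Markov Fields with Springs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fridman's equivalence theorem for Mixed Markov Fields comes in two versions. The second, stated without proof, allows springs between templates. We show that it is false, and determine exactly the pixel and spring graphs for which it holds. We then measure the failure. On a pixel graph of bounded degree, every positive Markov field with $n$ templates can be approximated to any fixed accuracy in total variation by a mixture of $(O(n/\log n))^n$ Gibbs fields, whatever the size of the image. On all sufficiently large such graphs, some Markov fields require $(\Omega(n/\log n))^n$ components, even when the springs form a star.

## 1 Introduction

The Hammersley-Clifford theorem says that a positive field with local conditional distributions is a product of local potentials. It assures the modeler that nothing is lost by working with potentials. Following MUMFORD (1996), FRIDMAN (1999) sought the same assurance for fields with *address* variables, which record where templates sit in an image. He proved it when templates interact only by being close to one another. To accommodate the face model of FISCHLER and ELSCHLAGER (1973), he then added permanent links, or *springs*, between templates. His Theorem 4.1 asserts that the equivalence persists, with one potential for each clique of pixels and one for each clique of springs.

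Consider, however, two hands attached by springs to a head, and suppose that the tendency of the hands to meet depends on where the head is. The head is linked to both hands, and when the hands meet they are linked to each other. So the interaction is Markov. But the triangle that carries it has two springs and one contact for its sides, and neither kind of potential covers such a triangle.

One may hope to repair the theorem cheaply. A natural device is a hidden label that selects one of several Gibbs fields, as in the mixtures of star models of FELZENSZWALB et al. (2010). Our main result is the worst-case cost of this repair. For $n$ templates, bounded pixel degree and fixed accuracy, the logarithm of the number of labels needed is

$$n\log n-n\log\log n+O(n).$$

Thus the cost is superexponential in the number of templates, yet it stays bounded as the image grows.

## 2 The Definition of Markov and Gibbs Fields

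The model has the following components:

- a finite graph $G$ on the set $I$ of pixels. We write $u\approx v$ if $u$ and $v$ are equal or adjacent, $N(u)$ for the neighbors of $u$, and $\overline{N(u)}=N(u)\cup\{u\}$, with $\overline{N(\mathrm{nil})}=\emptyset$;
- a graph $H$ on the set $A=\{1,\dots,n\}$ of templates. Its edges are the springs, and $N(a)$ is the set of neighbors of $a$ in $H$;
- intensities $x_j\in X$ for $j\in I$, where $X$ is $\mathbf R$ or a finite set with at least two elements;
- addresses $i_a\in I\cup\{\mathrm{nil}\}$ for $a\in A$.

Several templates may share a pixel $u$. They form the *stack* $S(u)=\{a:i_a=u\}$. For $C\subseteq I$, the vector $i_{\uparrow C}$ records which templates lie in $C$ and where.

A *field* is an everywhere positive probability density $P(x_I;i_A)$. As in Fridman's Theorem 4.1, it is **Markov** if

- for each $j\in I$, the ratio $P(x_j,x_{I\setminus j};i_A)/P(x'_j,x_{I\setminus j};i_A)$ depends only on $x_j$, $x_j'$, $x_{N(j)}$ and $i_{\uparrow\overline{N(j)}}$;
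- for each $a\in A$, the ratio $P(x_I;i_a,i_{A\setminus a})/P(x_I;\mathrm{nil},i_{A\setminus a})$ depends only on $i_a$, $x_{\overline{N(i_a)}}$, $i_{N(a)}$ and $i_{\uparrow\overline{N(i_a)}}$.

It is **Gibbs** if, for some positive potentials,

$$P(x_I;i_A)=\frac1Z\prod_{C\text{ clique of }G}V_C(x_C;i_{\uparrow C})\prod_{D\text{ clique of }H}W_D(i_D).\tag{1}$$

The example in the Introduction suggests a third kind of clique. Let $C\subseteq I$, $D\subseteq A$ and $z\in I^D$. We call $(C,D,z)$ a **mixed clique** if

- $j\approx j'$ for all $j,j'\in C$;
- $j\approx z_a$ for all $j\in C$ and $a\in D$;
- for distinct $a,b\in D$, either $z_a\approx z_b$ or $ab$ is a spring.

A mixed clique is *dynamic* if $C\cup\{z_a:a\in D\}$ is a clique of $G$. It is *static* if $C=\emptyset$ and $D$ is a clique of $H$.

Distances between distributions are in total variation, with maximum value 1. Logarithms are natural.

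## 3 An Inequivalence Theorem

Our results establish

1. for which pairs of graphs the Markov and Gibbs classes agree, and
2. how many Gibbs fields it takes, in the worst case, to approximate a Markov field.

Without springs the classes agree (FRIDMAN 1999, Theorem 3.1), which extends the results of GRIMMETT (1973) and RIPLEY and KELLY (1977). That theorem is not affected, and we make no claim about the later formulation in FRIDMAN (2003). EDERA, BROMBERG and SCHLÜTER (2013) give a factorization theorem for context-specific independences. The following lemma is a statement of the same kind, and its proof is the usual Möbius inversion.

**Lemma 3.1** *A field is Markov if and only if*

$$\log P(x_I;i_A)=\sum_{(C,D,z)}\varphi_{C,D,z}(x_C)\,\mathbf 1[i_D=z],\tag{2}$$

*with the sum over mixed cliques. It is Gibbs if and only if it has such an expansion over dynamic and static cliques alone.*

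In particular, Gibbs fields are Markov. The converse seldom holds.

**Theorem 3.2** *Every Markov field on $(G,H)$ is Gibbs if and only if $H$ has no edges, or $G$ is complete, or both $G$ and $H$ are disjoint unions of complete graphs.*

On a pixel grid, one spring is therefore enough to break the equivalence.

The problem of covering one exponential family by mixtures from another was posed by MONTÚFAR (2013); see also MONTÚFAR and MORTON (2015). Those papers treat independence models, $k$-interaction models and restricted Boltzmann machines. We know of no earlier bounds for the present pair of families. Conditioning on all the addresses gives the trivial bound $(|I|+1)^n$. The next two theorems are our main result.

**Theorem 3.3 (lower bound)** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. In each case below, there is a Markov field at distance at least $1-1/n$ from every mixture of at most $K$ Gibbs fields.*

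*(a) $H$ is a star, $G$ has an independent set of $n^{3n}$ pixels, and $K=(cn/\log n)^n$.*

*(b) $H$ is a suitable complete bipartite graph, $G$ has an independent set of at least $n^{3\log n+4}$ pixels, and $K=(cn/\log n)^n$.*

*(c) $0<\delta<1$, $n\ge n_0(\delta)$, $H$ is a suitable complete bipartite graph, $G$ has an independent set of at least $n^{67/\delta}$ pixels, and $K=n^{(1-\delta)n}$.*

*Moreover, let $s$ be an integer with $2\le s\le n/\log n$. If the components may carry an additional potential $W_D$ on every set $D$ of at most $s$ templates, then (a) holds with $K=(cn/(s\log n))^n$.*

The fields we construct are Markov for every pixel graph on $I$. Applying the theorem to a fixed power of a bounded-degree graph therefore shows that, on large images, lengthening the range of the $V_C$ does not help either.

**Theorem 3.4 (upper bound)** *For every $\Delta\ge1$ there is a constant $\Lambda_\Delta$ with the following property. Let $G$ have maximum degree at most $\Delta$, let $H$ be any graph on $n\ge2$ templates, and let $0<\varepsilon<1$. Then every Markov field is within distance $\varepsilon$ of a mixture of at most*

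$$\varepsilon^{-2}\left(\frac{\Lambda_\Delta\, n}{\log n}\right)^n$$

*Gibbs fields.*

A graph of maximum degree $\Delta$ has an independent set of at least $|I|/(\Delta+1)$ pixels. So for fixed $\Delta$ and $\varepsilon$, the two bounds match up to a factor $e^{O(n)}$ on every sufficiently large image. All proofs are in the Appendix.

## 4 Examples of Markov Fields That Are Not Gibbs

Throughout, $p_0(x_I)$ is a positive product density.

### 4.1 Two Small Examples

Suppose that $ah$ and $hb$ are springs, that $ab$ is not, and that $u\not\approx v$. Set

$$P\propto p_0(x_I)\exp\big(\mathbf 1[i_a=i_b=u,\ i_h=v]\big).\tag{3}$$

The interaction lives on a mixed clique, so $P$ is Markov. Now switch each of $a,b,h$ between nil and its indicated pixel, keeping everything else fixed. Each potential in (1) is unaffected by at least one of the three switches. For a Gibbs field, the alternating sum of $\log P$ over the eight configurations is therefore 0. For (3) it is 1.

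Next suppose that $ab$ is a spring, and that a pixel $j$ has two nonadjacent neighbors $u,v$. Let $X_0$ be a nonempty proper subset of $X$, taken to be a half-line if $X=\mathbf R$. Set

$$P\propto p_0(x_I)\exp\big(\mathbf 1[x_j\in X_0,\ i_a=u,\ i_b=v]\big).\tag{4}$$

This field is also Markov. The same test, with $x_j$ as the third switch, shows that it is not Gibbs.

### 4.2 The Hub Field

The example behind Theorem 3.3 uses the position of a template to select which stacks are permitted elsewhere.

Let $m\ge2$ and $r,\ell\ge1$ be integers. Put $k=\ell r$, assume $km+\ell\le n$, and set

$$q=n^3,\qquad T=n^{3mr}.$$

Designate $\ell$ templates as *hubs*, and let $H$ join every hub to every non-hub. Designate $km$ non-hubs as *movers*. In an independent set of $G$, choose $k+\ell T$ pixels and divide them into

- $k$ *sites* $u_{\alpha,t}$, for $1\le\alpha\le\ell$ and $1\le t\le r$;
- $\ell$ *zones*, each identified with $[T]=\{1,\dots,T\}$.

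An *arrangement* $\sigma$ places $m$ movers on each site. Let $\mathcal W$ be the set of all $r$-tuples of $m$-element sets of movers. Write $w_\alpha(\sigma)\in\mathcal W$ for the tuple of stacks at $u_{\alpha,1},\dots,u_{\alpha,r}$.

Choose a bit $\xi(h,t,S)$ for each $h\in[T]$, each $t\le r$ and each $m$-element set $S$ of movers. Put

$$R=\{(w,h)\in\mathcal W\times[T]:\ \xi(h,t,w_t)=1\text{ for all }t\},\qquad R(w)=\{h:(w,h)\in R\}.$$

Let $\Omega$ be the set of address vectors in which the movers form an arrangement $\sigma$, each hub $\alpha$ is at a pixel $h_\alpha$ of zone $\alpha$, and all other templates are nil. Let $\Sigma\subseteq\Omega$ be the subset on which $h_\alpha\in R(w_\alpha(\sigma))$ for every $\alpha$.

The indicator of $\Sigma$ is a product of 0–1 factors of three kinds:

- a restriction on the address of one template;
- the requirement that a site carry exactly $m$ templates;
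- for each $\alpha$ and each $(h,t,S)$ with $\xi(h,t,S)=0$, a prohibition of the event that hub $\alpha$ is at $h$ and all of $S$ is at $u_{\alpha,t}$.

The first two kinds have the form of potentials in (1). The third lives on a mixed clique, whatever the edges of $G$. Replace the value 0 in each factor by $\eta>0$, multiply by $p_0$, and normalize. By Lemma 3.1 the result is Markov. We call it the *hub field*. If $\Sigma\neq\emptyset$, it converges as $\eta\to0$ to the product of $p_0$ and the uniform distribution on $\Sigma$.

For an integer $s\ge2$, call a field *$s$-admissible* if it has the form (1), with $W_D$ allowed on every set $D$ of at most $s$ templates that contains at most one hub. Gibbs fields are $s$-admissible.

**Theorem 4.1** *Let $n\ge40$ and $s\ge2$. For suitable $\xi$ and $\eta$, the hub field is at distance at least $1-1/n$ from every mixture of at most*

$$k^{km}\,n^{-(2s+16)k}$$

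*$s$-admissible fields.*

## 5 Conclusion

In the presence of springs, the Markov property corresponds to factorization over mixed cliques, and in general these cannot be traded for static and dynamic ones. On pixel graphs of bounded degree and at fixed accuracy, a hidden label with $(n/\log n)^ne^{O(n)}$ values makes up the difference, and this is optimal up to the exponential factor. We have not tried to optimize that factor or the image sizes in Theorem 3.3.

## Appendix

### A.1 The Mixed Clique Expansion

**Proof of Lemma 3.1:** Fix $o\in X$. For an arbitrary triple $(C,D,z)$ define

$$\varphi_{C,D,z}(x_C)=\sum_{C'\subseteq C,\ D'\subseteq D}(-1)^{|C\setminus C'|+|D\setminus D'|}\log P(x_{C'},o_{I\setminus C'};z_{D'},\mathrm{nil}_{A\setminus D'}).$$

Möbius inversion gives (2) with the sum over all triples.

Suppose $P$ is Markov and the triple is not a mixed clique. Then two members of $C\cup D$ violate the definition. Group the terms in fours by switching these two members. Each group is the change in the logarithm of one of the Markov ratios under a switch on which that ratio does not depend. Hence $\varphi_{C,D,z}=0$.

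Conversely, consider a term on a mixed clique. It contributes to the ratio at $j$ only if $j\in C$, and then $C$ and all the $z_a$ lie in $\overline{N(j)}$. It contributes to the ratio at $a$ only if $a\in D$ and $z_a=i_a$. In that case $C\subseteq\overline{N(i_a)}$, and each other indicator $\mathbf 1[i_b=z_b]$ is determined by $i_{N(a)}$ or by $i_{\uparrow\overline{N(i_a)}}$. So both Markov conditions hold.

Finally, dynamic and static terms can be absorbed into the potentials of (1). In the other direction, the alternating sum applied to $\log V_{C_0}$ vanishes unless $C\cup\{z_a:a\in D\}\subseteq C_0$. Applied to $\log W_{D_0}$, it vanishes unless $C=\emptyset$ and $D\subseteq D_0$. Q.E.D.

**Proof of Theorem 3.2:** If $H$ has no edges or $G$ is complete, every mixed clique is dynamic.

Suppose both graphs are disjoint unions of complete graphs, so that $\approx$ is an equivalence relation. A mixed clique with $C\ne\emptyset$ is then dynamic. Take one with $C=\emptyset$ that is not dynamic. Its positions meet at least two classes of $\approx$. Templates in different classes are joined by springs, so $D$ induces a connected subgraph of $H$. Hence $D$ is a clique of $H$, and the mixed clique is static.

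In all other cases $H$ has an edge, $G$ has two nonadjacent pixels, and one of the two graphs has an induced path on three vertices. Then (3) or (4) applies. Q.E.D.

### A.2 The Lower Bound

We show that an admissible field gives little mass to $\Sigma$ outside a tiny subset. This follows the pattern of the corruption bounds of communication complexity (YAO 1983). The idea of counting sign patterns of low-rank matrices is that of ALON, FRANKL and RÖDL (1985).

We use the following theorem of WARREN (1968). If $L\ge v$, then $L$ real polynomials of degree at most $g$ in $v$ variables realize at most $(4egL/v)^v$ sign vectors in $\{+,-\}^L$.

A $\rho\times\rho$ matrix of rank at most $d$ is a product of a $\rho\times d$ and a $d\times\rho$ matrix, so its entries are quadratic in $2d\rho$ variables. Such matrices therefore have at most

$$(8e\rho^2)^{2d\rho}\tag{5}$$

sign patterns without zeros. When $\rho^2<2d\rho$, this bound is trivial.

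We also use the Chernoff bounds. A binomial variable of mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$, and is below $\mu/2$ with probability at most $e^{-\mu/8}$.

In the setting of Theorem 4.1, put

$$d=n^{2s},\qquad M=n^{2s+6},\qquad \rho=|\mathcal W|\le n^{mr}.$$

Then $\rho^2\le T$, $\log\rho\le n^2$ and $\log T\le3n^2$.

**Lemma A.1** *The bits $\xi$ can be chosen so that*

*(i) $|R(w)|\ge T/(2q^r)$ for every $w\in\mathcal W$;*

*(ii) if $F$ is a real $\mathcal W\times[T]$ matrix of rank at most $d$ with no zero entry, and $E$ is the set of positions of its positive entries, then*

$$|E\cap R|-\frac2q|E|\le2TM^r.$$

**Proof:** Take the bits independent, each equal to 1 with probability $1/q$. Then $|R(w)|$ is binomial with mean $T/q^r\ge n^3$. So (i) fails with probability at most $\rho e^{-n^3/8}<1/2$.

For $U\subseteq\mathcal W$, call the pair $(U,h)$ *bad* if

$$|\{w\in U:(w,h)\in R\}|>\frac2q|U|+M^r.$$

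In any set of more than $M^r$ tuples, some coordinate takes at least $M$ values. So $U$ can be split into a remainder of size at most $M^r$ and at most $\rho$ groups, each consisting of $M$ tuples that have distinct values in some one coordinate. Within a group, the number of $w$ with $(w,h)\in R$ is at most a sum of $M$ distinct bits. If $(U,h)$ is bad, one of these sums exceeds $2M/q$. Thus, for fixed $U$,

$$\Pr[(U,h)\text{ is bad}]\le\rho e^{-M/(3q)}=\rho e^{-dn^3/3}.$$

These events are independent for distinct $h$.

Call column $h$ of $F$ bad if $(\{w:F(w,h)>0\},h)$ is bad. We take a union bound over the choice of $\rho$ columns and over the sign pattern on them. By (5), the probability that some $F$ as in (ii) has $\rho$ bad columns is at most

$$\Big[T\,(8e\rho^2)^{2d}\,\rho\,e^{-dn^3/3}\Big]^\rho\le\exp\big(\rho\,(9dn^2-dn^3/3)\big)<\tfrac12 .$$

So there is a choice of bits for which (i) holds and every $F$ has fewer than $\rho$ bad columns. A bad column contributes at most $\rho$ to the left side of (ii), and any other column contributes at most $M^r$. The total is at most $\rho^2+TM^r\le2TM^r$. Q.E.D.

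Fix such a choice of bits.

**Lemma A.2** *For every $s$-admissible $Q$ and every $x=x_I$ there is a set $Y(x)\subseteq\Sigma$, depending measurably on $x$, such that*

$$|Y(x)|\le(2qTM^r)^\ell,\qquad Q(\Sigma\setminus Y(x)\mid x)\le3\ell/q.$$

**Proof:** Fix $x$. Since $\Sigma\subseteq\Omega$, it suffices to prove the second inequality after conditioning on $\Omega$ as well.

A clique of $G$ contains at most one of the chosen pixels. So on $\Omega$ each $V_C$ depends only on $\sigma$, or only on one $h_\alpha$. Each $W_D$ involves at most one hub. Hence the hubs are independent given $\sigma$, and their conditional laws satisfy

$$\log Q_\alpha(h\mid\sigma)=f_\alpha(\sigma,h)-\log Z_\alpha(\sigma).\tag{6}$$

Here each $f_\alpha(\cdot,h)$ is a sum of functions of at most $s-1$ movers. Such functions are spanned by the products of $s-1$ indicators of the form $\mathbf 1[i_a=u]$, with $a$ a mover and $u$ a site. They therefore lie in a space of dimension at most $n^{2s-2}$.

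Fix $\alpha$. For each $\sigma$, list $R(w_\alpha(\sigma))$ in decreasing order of $Q_\alpha(\cdot\mid\sigma)$, breaking ties by index. Let $Y_\alpha(\sigma)$ be the shortest initial segment such that the rest of the list has mass at most $3/q$. Let $\nu_{\alpha,w}$ be the largest value of $|Y_\alpha(\sigma)|$ over arrangements with $w_\alpha(\sigma)=w$, or 0 if there are none. We claim that

$$\sum_{w\in\mathcal W}\nu_{\alpha,w}\le2qTM^r.\tag{7}$$

Suppose $\nu_{\alpha,w}\ge1$, and let $\sigma_w$ attain the maximum. Write $g(h)=Q_\alpha(h\mid\sigma_w)$, and let $\theta$ be the value of $g$ at the last element of $Y_\alpha(\sigma_w)$. Then $0<\theta\le1/\nu_{\alpha,w}$. By minimality, that element and those after it have total mass greater than $3/q$. With $E_y=\{h\in[T]:g(h)>y\}$, this gives

$$\int_0^\theta|E_y\cap R(w)|\,dy=\sum_{h\in R(w)}\min(g(h),\theta)>\frac3q,\qquad\int_0^\theta|E_y|\,dy\le1.$$

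So there is $y_w\in(0,\theta)$, which we may take not to be a value of $g$, with

$$|E_{y_w}\cap R(w)|-\frac2q|E_{y_w}|\ge\frac1{q\theta}\ge\frac{\nu_{\alpha,w}}q.\tag{8}$$

If $\nu_{\alpha,w}=0$, take any arrangement as $\sigma_w$ and put $y_w=2$, so that the level set is empty.

By (6), the matrix

$$F(w,h)=\log Q_\alpha(h\mid\sigma_w)-\log y_w$$

has rank at most $n^{2s-2}+1\le d$. It has no zero entry. Summing (8) over $w$ and applying Lemma A.1(ii) proves (7).

Now let $Y(x)$ consist of the points of $\Omega$ with $h_\alpha\in Y_\alpha(\sigma)$ for all $\alpha$. An arrangement is determined by $(w_1(\sigma),\dots,w_\ell(\sigma))$, so

$$|Y(x)|\le\sum_\sigma\prod_\alpha\nu_{\alpha,w_\alpha(\sigma)}\le\prod_\alpha\sum_w\nu_{\alpha,w}\le(2qTM^r)^\ell.$$

At a point of $\Sigma\setminus Y(x)$, some $h_\alpha$ lies in $R(w_\alpha(\sigma))\setminus Y_\alpha(\sigma)$. Given $\sigma$, this has probability at most $3/q$ for each $\alpha$. Q.E.D.

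**Proof of Theorem 4.1:** There are $k^{km}$ maps from movers to sites. They have at most $(km+1)^k\le n^k$ occupancy vectors, of which the balanced one is the most frequent. So there are at least $k^{km}n^{-k}$ arrangements. By Lemma A.1(i),

$$|\Sigma|\ge k^{km}n^{-k}\big(T/(2q^r)\big)^\ell.$$

Every set given by Lemma A.2 therefore satisfies

$$\frac{|Y(x)|}{|\Sigma|}\le\frac{n^k(4q^{r+1}M^r)^\ell}{k^{km}}\le\frac{(4nq^2M)^k}{k^{km}}\le\frac{n^{(2s+14)k}}{k^{km}}.$$

Choose $\eta$ so that the hub field is within $n^{-2}$ of its limit. Take a mixture of $K\le k^{km}n^{-(2s+16)k}$ admissible fields, with corresponding sets $Y_1(x),\dots,Y_K(x)$. Consider the event

$$i_A\in\Sigma\setminus\big(Y_1(x_I)\cup\dots\cup Y_K(x_I)\big).$$

Under each component, and hence under the mixture, it has probability at most $3\ell/q\le3n^{-2}$. Under the hub field it has probability at least $1-n^{-2k}-n^{-2}$. The distance is at least $1-5n^{-2}\ge1-1/n$. Q.E.D.

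**Proof of Theorem 3.3:** For (a) and its extension, take

$$\ell=1,\qquad k=r=\Big\lfloor\frac n{s\log n}\Big\rfloor,\qquad m=\Big\lfloor\frac{n-1}k\Big\rfloor,$$

with $s=2$ for (a) itself. There is only one hub, so admissibility allows potentials on all sets of at most $s$ templates. We have $m\ge2$, $k+T\le n^{3n}$ and $km\ge n-k$. The bound of Theorem 4.1 is at least

$$k^n\,n^{-(2s+17)k}\ge k^ne^{-11n}\ge\Big(\frac{e^{-11}\,n}{2s\log n}\Big)^n.$$

For (b) and (c), take $s=2$, $r=1$ and $k=\ell=\lfloor n/(m+1)\rfloor$. The construction uses at most $n^{3m+1}$ pixels, and $km\ge n-k-m$.

With $m=\lceil\log n\rceil$ and $n$ large, the bound is at least $k^nn^{-21k-m}\ge k^ne^{-22n}$, and $k\ge n/(2\log n)$. This proves (b).

With $m=\lceil21/\delta\rceil$ fixed, we have $3m+1\le67/\delta$. The logarithm of the bound is

$$\Big(1-\frac{21}{m+1}-o(1)\Big)n\log n,$$

which exceeds $(1-\delta)n\log n$ for large $n$. This proves (c). Q.E.D.

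### A.3 The Upper Bound

We restrict the field to *cells* on which the position of a template reveals which templates are near it. Specifying all contacts between templates in advance would take too many cells. Instead we leave one template unspecified in a constant fraction of the stacks, and let random pixel labels tell it who its neighbors are. The labels are a variant of the color coding of ALON, YUSTER and ZWICK (1995).

**Types.** Put $\kappa=\Delta^2+1$. At most $\Delta^2$ pixels lie at distance 1 or 2 from a given pixel. So we can partition $I$ into classes $I_1,\dots,I_\kappa$ such that distinct pixels of one class are at distance at least 3.

Consider an address vector with $p\ge1$ occupied pixels. Let $I_t$ be the first class that contains the largest number of them. Call the least template of each nonempty stack in $I_t$ *free*. The set $J$ of free templates has $|J|\ge p/\kappa$.

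Call the other non-nil templates *tied*. Group them by position into nonempty blocks $B_1,\dots,B_g$, ordered by least element, and put $B_0=\emptyset$. Note that $g\le p$.

The *type* $\tau$ of the vector consists of the class of each address (or nil), the set $J$, and the blocks. The type determines $t$. It also determines the number of occupied pixels in each class: this is $|J|$ for $I_t$, and the number of blocks in the class otherwise. In particular it determines $p$.

**Labels.** Fix a type $\tau$. Say that $(a,u)$ *sees* $(b,v)$ if $u$ and $v$ are adjacent, or if they are at distance 2 and $ab$ is a spring. For a vector of type $\tau$ and an occupied pixel $u$, put

$$L(u)=\{i_b:\ b\text{ is tied, and }(a,u)\text{ sees }(b,i_b)\text{ for some }a\in S(u)\}.$$

A *labeling* $\omega$ gives each pixel $u$ either a blank or a pair $(\chi(u),\psi(u))$. Here $0\le\chi(u)\le g$, and $\psi(u)$ is a set of pixels at distance 1 or 2 from $u$. The labeling *fits* a vector of type $\tau$ if every occupied pixel $u$ is non-blank, has $B_{\chi(u)}$ as its set of tied templates, and has $\psi(u)=L(u)$. The *cell* of $(\tau,\omega)$ is the set of vectors of type $\tau$ that $\omega$ fits.

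**Lemma A.3** *If $P$ is Markov, then $P$ times the indicator of a cell has the form (1) with nonnegative potentials.*

**Proof:** We first show that an address vector lies in the cell if and only if it obeys the following rules. In them $t$, $J$ and the blocks are those of $\tau$.

1. Each $i_a$ is nil, or lies in a given class, as prescribed by $\tau$.
2. Each occupied $u$ is non-blank. If $u\notin I_t$, then $S(u)=B_{\chi(u)}$. If $u\in I_t$, then $S(u)=\{a\}\cup B_{\chi(u)}$ for some $a\in J$ smaller than every member of $B_{\chi(u)}$.
3. If $u$ is occupied and $v\in\psi(u)$, then $v$ is non-blank, and $(a,u)$ sees $(b,v)$ for some $a\in S(u)$ and $b\in B_{\chi(v)}$.
4. Suppose $i_a=u$, $b\in B_\beta$, and $(a,u)$ sees $(b,v)$. Then $i_b=v$ if and only if $v\in\psi(u)$ and $\chi(v)=\beta$.

A vector in the cell obeys Rules 1–3 by definition. For Rule 4, if $i_b=v$, then $v\in L(u)$ and $\chi(v)=\beta$. If $v\in\psi(u)=L(u)$ and $\chi(v)=\beta$, then $v$ is occupied and carries $B_\beta$, so $i_b=v$.

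Conversely, suppose the rules hold. By Rules 1 and 2, the blocks occupy distinct pixels, and the members of $J$ are exactly the least templates of the stacks in $I_t$. So each class has as many occupied pixels as $\tau$ prescribes, the vector has type $\tau$, and $\chi$ is correct at occupied pixels. Rule 4 gives $L(u)\subseteq\psi(u)$. Rules 3 and 4 together give $\psi(u)\subseteq L(u)$. So the vector lies in the cell.

Each instance of Rule 1 concerns one template. Each instance of Rule 2 or 3 concerns the stack at one pixel. Each instance of Rule 4 is a function of $i_{\uparrow\{u,v\}}$ for an edge $uv$, or of $(i_a,i_b)$ for a spring $ab$. Thus the indicator of the cell is a product of 0–1 potentials as in (1).

It remains to show that, on the cell, each term of (2) agrees with a dynamic or static term. Take a mixed clique $(C,D,z)$. We may assume that $D\ne\emptyset$ and that some vector $i^*$ in the cell has $i^*_D=z$. Two facts follow.

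- *Separation.* If $a,b\in D$ are distinct and free, then $z_a$ and $z_b$ are distinct pixels of $I_t$. So they are at distance at least 3.
- *Propagation.* Let $a,b\in D$ with $b$ tied, and suppose that $z_a=z_b$ or that $(a,z_a)$ sees $(b,z_b)$. Then every vector in the cell with $i_a=z_a$ has $i_b=z_b$. To see this, apply Rule 2 or Rule 4 first to $i^*$, and then to the vector in question.

Suppose $C\ne\emptyset$. All the $z_a$ are then within distance 2 of one another, so $D$ has at most one free member. Let $a$ be that member, or any member if there is none. Every other $b\in D$ is tied, and either $z_b\approx z_a$, or the distance is 2 and $ab$ is a spring. By propagation,

$$\mathbf 1[i_D=z]=\mathbf 1[i_a=z_a]\quad\text{on the cell}.$$

Since $C\cup\{z_a\}$ is a clique, the term has become dynamic.

Suppose $C=\emptyset$. Form the graph on $D$ whose edges are the pairs *not* joined by a spring. Along each of its edges $z_a\approx z_b$. Let $D'$ consist of all free members of $D$, together with one member of each component that has no free member. Every component meets $D'$, and every member of $D\setminus D'$ is tied. Propagation along paths gives

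$$\mathbf 1[i_D=z]=\mathbf 1[i_{D'}=z_{D'}]\quad\text{on the cell}.$$

Two members of $D'$ either lie in different components or are both free. In the first case they are joined by a spring by construction. In the second they are joined by a spring by separation and the definition of a mixed clique. So the term has become static. Q.E.D.

**Proof of Theorem 3.4:** For each type, label the pixels independently at random. Give each possible pair with $\chi=0$ probability $2^{-\kappa}$, and each possible pair with $\chi\ge1$ probability $2^{-\kappa}/p$. These probabilities total at most $2^{\Delta^2-\kappa}(1+g/p)\le1$, and the blank takes the rest.

A vector of type $\tau$ prescribes one label at each of its $p$ occupied pixels, and exactly $g$ of these labels have $\chi\ge1$. So the labeling fits it with probability

$$\pi_\tau=2^{-\kappa p}p^{-g},$$

which depends only on the type. We treat the all-nil vector as a type and a cell of its own, with $\pi_\tau=1$. The conclusion of Lemma A.3 is immediate for it.

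For each $\tau$ draw $n_\tau=\lceil\varepsilon^{-2}/\pi_\tau\rceil$ independent labelings. For $i_A$ of type $\tau$, put

$$f(i_A)=\frac{\#\{\text{labelings drawn for }\tau\text{ that fit }i_A\}}{n_\tau\pi_\tau}.$$

This has mean 1 and variance at most $\varepsilon^2$. So for some outcome of the draws, $\int|f-1|\,dP\le\varepsilon$. The normalization of $fP$ is then within distance $\varepsilon$ of $P$. By Lemma A.3, it is a mixture of at most

$$\sum_\tau n_\tau\le2\varepsilon^{-2}\sum_\tau\pi_\tau^{-1}$$

distributions of the form (1) with nonnegative potentials.

Each of these distributions is a limit of Gibbs fields. Indeed, write it as $p_0$ times a product of potentials, by adjusting the single-pixel potentials. Truncate the potentials at a large height, using monotone convergence. Then add a small positive constant to each, using bounded convergence. We obtain a mixture of Gibbs fields within $2\varepsilon$ of $P$.

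It remains to count. Fix $p\ge1$. There are at most $(2\kappa+2)^n$ choices of the classes and of $J$. There are at most $n-p/\kappa$ tied templates, so they have at most $p^{\,n-p/\kappa}/g!$ partitions into $g\le p$ blocks. Since $\sum_gp^g/g!\le e^p$,

$$\sum_\tau\pi_\tau^{-1}\le1+\big((2\kappa+2)\,2^\kappa e\big)^n\sum_{p=1}^np^{\,n-p/\kappa}.$$

Write $p=yn/\log n$. If $y\le1$, then $p^{\,n-p/\kappa}\le(n/\log n)^n$. If $y>1$, then $\log p\ge\frac12\log n$, and so

$$p^{\,n-p/\kappa}\le\Big(\frac n{\log n}\Big)^n\big(ye^{-y/(2\kappa)}\big)^n\le\Big(\frac{2\kappa n}{\log n}\Big)^n.$$

Replacing $\varepsilon$ by $\varepsilon/2$ and absorbing the remaining factors into $\Lambda_\Delta^{\,n}$ completes the proof. Q.E.D.
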